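# On the Size of Semidefinite Programs for Second Order Moment Bounds with Applications

Claude

*Autonomous unpublished manuscript*

**Abstract** Natarajan and Teo showed that the tight mean-covariance bound on the expected maximum of a random linear function over a set $\mathcal X$ has a small semidefinite formulation whenever the convex hull of $\{(x,xx')\mid x\in\mathcal X\}$ has one. We determine exactly which compact convex sets can replace this hull, and give feasible regions for which a replacement reduces the size from exponential to quadratic. We then prove converses to their theorem, for semidefinite formulations in which the moments enter affinely. For every compact $\mathcal X$, a formulation of size $r$ forces the optimal value function to satisfy a type 2 inequality, with a constant polylogarithmic in $r$ and in the number of vectors. As a result, a set $\mathcal X\subseteq\{0,\ldots,K\}^n$ with such a formulation has at most $\exp(O(K^2\log^{12}r))$ points, and the exponent of $K$ is optimal. For binary sets, the smallest formulations of the bound and of the hull differ in size by at most $2n+2$. A further application covers all bounded, centrally symmetric linear programs. The lower bounds use a 2026 preprint on positive semidefinite rank; with weaker exponents they also follow from work of Lee, Raghavendra and Steurer.

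**Keywords** Moment bounds · Semidefinite lifts · Integer programs · Rademacher type

## 1 Introduction

For a nonempty compact set $\mathcal X\subset\mathbb R^n$, let
$$Z(c)=\max\{c'x\mid x\in\mathcal X\}.$$
The main examples are finite sets and bounded feasible regions of mixed integer linear programs. For $\Pi\succeq\mu\mu'$, the second order moment bound is
$$Z^*(\mu,\Pi)=\sup\{E\,Z(\tilde c)\mid E\tilde c=\mu,\ E\tilde c\tilde c'=\Pi\},\tag{1}$$
where $\tilde c$ ranges over random vectors in $\mathbb R^n$. We compare two convex sets, the quadratic hull and the hypograph of the bound:
$$\mathcal H(\mathcal X)=\operatorname{conv}\{(z,zz')\mid z\in\mathcal X\},\qquad \mathcal M(\mathcal X)=\{(\mu,\Pi,t)\mid \Pi\succeq\mu\mu',\ t\le Z^*(\mu,\Pi)\}.$$
Let $r_H$ and $r_M$ be the sizes of their smallest semidefinite lifts. The main theorem of Natarajan and Teo [14, Theorem 2] writes (1) as a semidefinite program over $\mathcal H(\mathcal X)$, and so gives
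$$r_M\le r_H+2n+2\le|\mathcal X|+2n+2.\tag{2}$$

This relation goes in one direction. It leaves open whether the hull is needed, and which feasible regions have a small formulation at all. Natarajan and Teo list the identification of tractable instances as a problem for further research. Our results are arranged as follows.

(a) In Section 2, we review the known formulations and the lower bound that we use.

(b) In Section 3, we show that a compact convex set can replace the hull if and only if the resulting relaxation is exact for convex quadratic objectives (Theorem 1). We then prove our main result, a necessary condition for any compact set to have a small formulation (Theorem 2). It also applies to formulations with a sufficiently small inverse polylogarithmic relative error.

(c) In Section 4, we prove that $r_H\le r_M$ for binary sets (Theorem 3). For $\mathcal X\subseteq\{0,\ldots,K\}^n$ we prove
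$$r_H\le|\mathcal X|\le\exp\big(O(K^2\log^{12}r_M)\big)$$
(Theorem 4). When $K$ is polylogarithmic in $n$, the bound therefore has a formulation of quasi-polynomial size if and only if $|\mathcal X|$ is quasi-polynomial. With coordinates of order $n^2$, we construct the vertex set of a polytope for which $r_H$ is exponential while Theorem 1 gives $r_M=O(n^2)$ (Theorem 5).

(d) In Section 5, we show that every centrally symmetric polytope of dimension $n$ with $2N$ facets has $\log r_M=\Omega((n/\log 2N)^{1/10})$, whatever its coefficients (Theorem 6). Section 6 concludes.

The lower bounds need no complexity assumption. They concern semidefinite formulations and make no claim about other algorithms.

### 1.1 Terminology and Notation

We write $[n]=\{1,\ldots,n\}$, $e$ for the all-ones vector and $e_i$ for a unit vector. The symmetric and positive semidefinite matrices of order $n$ form the sets $\mathcal S_n$ and $\mathcal S_n^+$, and $A\cdot B=\operatorname{trace}(A'B)$. A tilde marks a random quantity, and $\tilde\sigma_1,\tilde\sigma_2,\ldots$ are independent uniform signs. The function $\log$ has base 2. The letters $C$ and $\kappa$ denote positive absolute constants that may change between statements. Quasi-polynomial means at most $\exp((\log n)^{O(1)})$.

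A *lift of size $r$* of a set $\mathcal C$ is a description
$$\mathcal C=\{v\mid \exists u:\ \mathcal A(v,u)\succeq0,\ \mathcal E(v,u)=0\},$$
where $\mathcal A,\mathcal E$ are affine and $\mathcal A$ takes values in $\mathcal S_r$. A linear inequality counts as a diagonal block of order one. The least such $r$ is $\operatorname{sxc}(\mathcal C)$, which may be infinite.

Suppose (1) is the attained maximum of a fixed linear objective, under semidefinite constraints of total order $r$ that are jointly affine in the moments and the variables. Then $r_M\le r+n+2$. A minimization program with a fixed feasible region and the moments in its objective takes this form after facial reduction and dualization. Thus $r_M$ accounts for both the primal and the dual formulations reviewed in [14].

The *psd rank* of a nonnegative matrix is the least $r$ such that its entries can be written as $A_i\cdot B_j$ with $A_i,B_j\in\mathcal S_r^+$. We use three standard facts about a nonempty set $\mathcal C$ with a lift of size $r$ (see [7]).

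**(F1)** Affine images, preimages and sections of $\mathcal C$ have lifts of size $r$. In particular, invertible affine transformations of $\mathcal X$ change neither $r_H$ nor $r_M$.

**(F2)** If $\mathcal C$ contains no line, then $\dim\mathcal C\le r(r+1)/2$. This holds because $v$ is then an affine function of $\mathcal A(v,u)$.

**(F3)** If $v_i\in\mathcal C$ and the affine functions $f_j$ are nonnegative on $\mathcal C$, then the matrix $(f_j(v_i))$ has psd rank at most $r+1$. Indeed, after facial reduction, duality gives $f_j(v)=U_j\cdot\mathcal A(v,u)+b_j$ on the feasible set, with $U_j\succeq0$ and $b_j\ge0$.

## 2 Literature Review

### 2.1 Semidefinite Programming Bounds

For a compact convex set $\mathcal K\subset\mathbb R^n\times\mathcal S_n$, define
$$Z_{\mathcal K}(\mu,\Pi)=\max\left\{\operatorname{trace}(Y)\ \middle|\ T=\begin{pmatrix}\Pi&\mu&Y'\\ \mu'&1&x'\\ Y&x&X\end{pmatrix}\succeq0,\ (x,X)\in\mathcal K\right\}.\tag{3}$$
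The following result built on the completely positive formulation of Natarajan, Teo and Zheng [15].

**Proposition 1 (Natarajan and Teo [14])** *For all $\Pi\succeq\mu\mu'$, we have $Z^*(\mu,\Pi)=Z_{\mathcal H(\mathcal X)}(\mu,\Pi)$, and the supremum in (1) is attained.*

They state this for finite sets and mixed integer programs. We recall their argument, since it applies to every compact set. If $x(c)$ is a measurable maximizer, the second moment matrix of $(\tilde c,1,x(\tilde c))$ is feasible in (3) with value $E\,Z(\tilde c)$.

Conversely, write an optimal $T$ as $\left(\begin{smallmatrix}\Pi&B'\\B&D\end{smallmatrix}\right)$ and choose $\tilde z\in\mathcal X$ with moments $(x,X)$. Set $\tilde c=B'D^\dagger\binom1{\tilde z}+\tilde g$, where $\tilde g$ is an independent centered normal vector with covariance $\Pi-B'D^\dagger B\succeq0$. Since $DD^\dagger B=B$, the vector $\tilde c$ has moments $(\mu,\Pi)$, and $E\,Z(\tilde c)\ge E\,\tilde c'\tilde z=\operatorname{trace}(Y)$.

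Later work has mostly changed the information about $\tilde c$. Padmanabhan, Natarajan and Murthy [18] extended Proposition 1 to block-diagonal covariance information, where a projection of the hull suffices. Burer, Natarajan and Willemsen [4] and Unluturk, Padmanabhan and Natarajan [21] treat lower bounds on cross moments and piecewise quadratic objectives.

For problem (1), NP-hardness is known for linear programs (Bertsimas et al. [2]) and for $\mathcal X=\{0,1\}^n$ (Hanasusanto et al. [8]). These results identify hard families. We know of no earlier converse to (2) that applies to an arbitrary feasible region.

### 2.2 Lower Bounds on Lifts

Lee, Raghavendra and Steurer [13] proved the first superpolynomial lower bounds on semidefinite lifts of explicit polytopes. Stronger bounds have recently appeared for matchings [16] and for constraint satisfaction [12]. We use the case of shift $1/2$ in the main theorem of the preprint [16].

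**Proposition 2 (OpenAI [16])** *For even $N$, index rows by the odd subsets $U\subseteq[N]$ and columns by the perfect matchings $M$ of the complete graph on $[N]$. Let $\operatorname{cut}(U,M)$ count the edges of $M$ with exactly one end in $U$. The matrix with entries $\operatorname{cut}(U,M)-1/2$ has psd rank $2^{\Omega(N)}$ as $N\to\infty$.*

Closest in spirit to our main result is the work of Bhattiprolu, Lee and Naor [3]. Under complexity assumptions, they relate the approximability of quadratic maximization over a symmetric convex body to a type 2 constant. Our condition concerns the support function, does not require symmetry, and follows from the size of a lift alone. The use of $\ell_p$ norms to encode binary variables is also familiar from hardness results such as [11].

## 3 Main Results

### 3.1 Replacing the Convex Hull

Convex quadratic maximization arises as the separation problem for the dual of (1) (compare [2,8]). The next theorem shows that it is also the precise requirement on $\mathcal K$ in (3). Proposition 1 is the case $\mathcal K=\mathcal H(\mathcal X)$.

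**Theorem 1** *Let $\mathcal K$ be compact and convex, and assume that $\mathcal K^+=\{(x,X)\in\mathcal K\mid X\succeq xx'\}$ is nonempty. The following are equivalent:*

*(a) $Z_{\mathcal K}(\mu,\Pi)=Z^*(\mu,\Pi)$ for all $\Pi\succeq\mu\mu'$.*

*(b) For all $Q\succeq0$ and $g\in\mathbb R^n$,*
$$\max_{(x,X)\in\mathcal K^+}(Q\cdot X+g'x)=\max_{z\in\mathcal X}(z'Qz+g'z).$$

*When they hold, $r_M\le\operatorname{sxc}(\mathcal K)+2n+2$.*

*Proof.*
**Step 1: (b) implies (a).** The closed convex sets $\mathcal K^+-(\{0\}\times\mathcal S_n^+)$ and $\mathcal H(\mathcal X)-(\{0\}\times\mathcal S_n^+)$ have the same support function, so they are equal. Hence each point $(x,X)$ of either $\mathcal K^+$ or $\mathcal H(\mathcal X)$ has a partner $(x,\hat X)$ in the other set with $\hat X\succeq X$. Replacing $X$ by $\hat X$ preserves $T\succeq0$ and the objective. Thus $Z_{\mathcal K}=Z_{\mathcal H(\mathcal X)}=Z^*$. Adding the inequality $t\le\operatorname{trace}(Y)$ to (3) gives a lift of the stated size.

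**Step 2: (a) implies (b).** By continuity, we may assume $Q\succ0$. Put
$$\phi(\mu,\Pi)=\tfrac14Q^{-1}\cdot(\Pi-\mu g'-g\mu'+gg'),\qquad G=(I,\,-g,\,-2Q).$$
Every feasible $T$ satisfies
$$0\le\tfrac14Q^{-1}\cdot GTG'=\phi(\mu,\Pi)-\operatorname{trace}(Y)+Q\cdot X+g'x.$$
Let $F$ be the matrix of the map $(z_0,z)\mapsto(z_0g+2Qz,\,z_0,\,z)$, so that $GF=0$. For any $(x,X)\in\mathcal K^+$, the matrix $T=F\left(\begin{smallmatrix}1&x'\\x&X\end{smallmatrix}\right)F'$ is feasible for some $(\mu,\Pi)$ and gives equality above. Therefore
$$\max_{\Pi\succeq\mu\mu'}\big(Z_{\mathcal K}(\mu,\Pi)-\phi(\mu,\Pi)\big)=\max_{(x,X)\in\mathcal K^+}(Q\cdot X+g'x).$$
The same identity holds for $\mathcal H(\mathcal X)$, and under (a) the two left sides agree. □

### 3.2 Sets Near the Cube and Stable Embeddings

Our lower bound needs two lemmas. The first restates Proposition 2 for second moment matrices, using a standard quadratic encoding of parity.

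**Lemma 1** *There are absolute constants $\kappa_0>0$ and $k_0$ with the following property. Let $k\ge k_0$ with $k\equiv4\pmod 8$, and let $\mathcal C\subseteq\mathcal S_k$ satisfy:*

*(a) $ss'\in\mathcal C$ for all $s\in\{-1,1\}^k$.*

*(b) For each $\Omega\in\mathcal C$ there are jointly distributed $\tilde a\in\mathbb R^k$ and $\tilde s\in\{-1,1\}^k$ with $E\tilde a\tilde a'=\Omega$ and $E\|\tilde a-\tilde s\|_2^2\le1/(16k)$.*

*Then $\operatorname{sxc}(\mathcal C)+1\ge2^{\kappa_0k}$.*

*Proof.* Let $N=k/2$, so that $N$ is even and $N/2$ is odd. For a perfect matching $M$ on $[N]$, define
$$\ell(a)=\frac12\sum_{i\le N}a_i+\sum_{i>N}a_i,\qquad a'Q_Ma=\ell(a)^2+\frac14\sum_{\{i,j\}\in M}(a_i-a_j)^2.$$
Then $0\preceq Q_M\preceq(5N/4+1/2)I\preceq kI$.

For a sign vector $s$, let $U=\{i\le N\mid s_i=-1\}$. We have
$$s'Q_Ms=\ell(s)^2+\operatorname{cut}(U,M),\qquad \ell(s)=N/2-|U|+\sum_{i>N}s_i.$$
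The last sum ranges over all even integers in $[-N,N]$. If $|U|$ is even, then $\ell(s)$ is odd. If $|U|$ is odd, then $\operatorname{cut}(U,M)\ge1$. In both cases $s'Q_Ms\ge1$.

Condition (b) and the triangle inequality in $L^2$ now give
$$(Q_M\cdot\Omega)^{1/2}\ge1-\big(k\,E\|\tilde a-\tilde s\|_2^2\big)^{1/2}\ge3/4\qquad\text{for all }\Omega\in\mathcal C.$$
So $Q_M\cdot\Omega-1/2$ is nonnegative on $\mathcal C$. For each odd $U$, choose the last $N$ signs so that $\ell(s)=0$. At the point $ss'$, this affine function equals $\operatorname{cut}(U,M)-1/2$. The claim follows from (F3) and Proposition 2. □

Taking $\mathcal C=\operatorname{conv}\{ss'\}$ and using (F1), we record that
$$\operatorname{sxc}\big(\mathcal H(\{-1,1\}^d)\big)\ge2^{\kappa d}\quad\text{for all sufficiently large }d.\tag{4}$$

The second lemma is a version of Pisier's embedding theorem [19], which followed Johnson and Schechtman [10]. The use of stable random variables comes from that work. We include a proof because we need asymmetric functions and explicit control as $p\to2$ and $\varepsilon\to0$.

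**Lemma 2** *Let $k\ge2$, $p=2-1/k$ and $0<\varepsilon\le1/4$. Let $h:\mathbb R^d\to[0,\infty)$ be sublinear, with $|h(y)-h(z)|\le\sum_iw_i|y_i-z_i|$ for a nonzero vector $w\ge0$. Assume that*
$$E\,h(\tilde\sigma)\ge20\,k\,\varepsilon^{-1}\ln(3/\varepsilon)\,\|w\|_p.\tag{5}$$
*Then there is a $d\times k$ matrix $A$ such that*
$$(1-3\varepsilon)\|a\|_p\le h(Aa)\le(1+3\varepsilon)\|a\|_p\qquad\text{for all }a\in\mathbb R^k.$$

*Proof.* Scale so that $\|w\|_p=1$, and put $\tau=k\ln(3/\varepsilon)>2k$.

**Step 1: Stable variables.** Let $\tilde\theta$ have characteristic function $\exp(-|u|^p)$. Since $3/2\le p<2$, the truncation inequality for characteristic functions gives
$$P(|\tilde\theta|>t)\le t\int_0^{2/t}\big(1-\exp(-u^p)\big)\,du\le3t^{-p}.$$
Also $E|\tilde\theta|\ge E(1-\cos\tilde\theta)>1/2$.

Let $\tilde\Theta=(\tilde\theta_{ij})$ be a $d\times k$ matrix of independent copies of $\tilde\theta$. Let $\Lambda$ be the expectation of $h$ at one of its columns. By stability, $E\,h(\tilde\Theta a)=\Lambda\|a\|_p$ for every $a$. Jensen's inequality, conditional on the signs of the entries, gives
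$$\Lambda\ge\tfrac12E\,h(\tilde\sigma)\ge10\tau/\varepsilon.$$

**Step 2: Truncation and concentration.** Let $\tilde\Xi$ have entries $\tilde\xi_{ij}=\tilde\theta_{ij}\mathbf 1\{w_i|\tilde\theta_{ij}|\le1\}$. For each $j$, we have $\sum_iP(w_i|\tilde\theta_{ij}|>t)\le3t^{-p}$. Integration yields
$$\sum_iE\,w_i|\tilde\theta_{ij}-\tilde\xi_{ij}|\le3+\frac3{p-1}\le9,\qquad \sum_iE\,w_i^2\tilde\xi_{ij}^2\le\int_0^16t^{1-p}\,dt=6k.$$
Fix $a$ with $\|a\|_p=1$, so that $\|a\|_2\le1$ and $\|a\|_1\le k$. The first estimate gives $|E\,h(\tilde\Xi a)-\Lambda|\le9k$.

Reveal the entries of $\tilde\Xi$ one at a time, and consider the Doob martingale of $h(\tilde\Xi a)$. Given the past, the increment for entry $(i,j)$ is a centered, $w_i|a_j|$-Lipschitz function of $\tilde\xi_{ij}$. Its absolute value is at most 2, and its conditional variance is at most $a_j^2E\,w_i^2\tilde\xi_{ij}^2$. These variances sum to at most $6k$. Freedman's inequality [6] gives
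$$P\big(|h(\tilde\Xi a)-E\,h(\tilde\Xi a)|\ge5\tau\big)\le2\exp\left(-\frac{25\tau^2}{12k+20\tau/3}\right)\le2\exp(-1.9\tau).$$

**Step 3: A net.** The unit sphere of $\ell_p^k$ contains an $\varepsilon$-net with at most $(3/\varepsilon)^k=\exp(\tau)$ points. By a union bound, some realization $\Xi$ satisfies
$$|h(\Xi a)-\Lambda|\le9k+5\tau\le\varepsilon\Lambda$$
at every point of the net.

Put $A=\Xi/\Lambda$, and let $S$ be the maximum of $h(Aa)$ on the sphere. Sublinearity gives $S\le1+\varepsilon+\varepsilon S$, so $S\le1+3\varepsilon\le2$. If $a$ is on the sphere and $a_0$ is a nearest net point, then
$$h(Aa)\ge h(Aa_0)-h(A(a_0-a))\ge1-3\varepsilon.$$
Homogeneity completes the proof. □

### 3.3 A Converse for Every Feasible Region

We only need the bound at mean zero, and we can allow some error.

**Definition 1** A *$\delta$-accurate formulation of size $r$* is a lift of size $r$ of the set $\{(\Pi,t)\mid\Pi\succeq0,\ t\le\hat Z(\Pi)\}$, where
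$$Z^*(0,\Pi)\le\hat Z(\Pi)\le(1+\delta)Z^*(0,\Pi)\qquad\text{for all }\Pi\succeq0.$$

When $r_M$ is finite, setting $\mu=0$ gives a $0$-accurate formulation of size $r_M$. The set in Definition 1 contains no line and has dimension $n(n+1)/2+1$. By (F2), we always have
$$r\ge n+1.\tag{6}$$

**Theorem 2** *There are absolute constants $C,\kappa>0$ with the following property. Let $\mathcal X\subset\mathbb R^n$ be nonempty and compact. Let $v_1,\ldots,v_d\in\mathbb R^n$, and let $w_i=Z(v_i)+Z(-v_i)$ be the width of $\mathcal X$ along $v_i$. If $\mathcal X$ has a $\delta$-accurate formulation of size $r$ with $\delta\le\kappa/\log^3(rd)$, then*
$$E\,Z\Big(\sum_{i\in[d]}\tilde\sigma_iv_i\Big)\le C\log^5(rd)\,\Big(\sum_{i\in[d]}w_i^2\Big)^{1/2}.\tag{7}$$

For a set of $m$ points, the usual subgaussian maximal inequality gives (7) with factor $\sqrt{2\ln m}$. The theorem says that a set with a small formulation obeys the same inequality as a set with quasi-polynomially many points. The proof shows that if (7) fails, then $Z$ is nearly an $\ell_p$ norm on some subspace. On that subspace, the moment bound detects whether a correlation matrix comes from nearly binary variables.

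*Proof.* Translating $\mathcal X$ adds a linear function to $Z$. This changes neither $Z^*(0,\cdot)$ nor either side of (7), so assume $0\in\mathcal X$. Then $|v_i'x|\le w_i$ on $\mathcal X$. The function $h(y)=Z(\sum_iy_iv_i)$ is nonnegative and sublinear, and it satisfies the Lipschitz condition of Lemma 2. We may assume $w\ne0$.

Let $k$ be the least positive integer such that
$$k\equiv4\pmod8,\qquad k\ge k_0,\qquad 2^k\ge d,\qquad 2^{\kappa_0k}>r+1.$$
Then $k=O(\log(rd))$. Put $p=2-1/k$ and $\varepsilon=1/(500k^3)$. For small enough $\kappa$, we have $\delta\le\varepsilon$. Moreover,
$$\|w\|_p\le d^{1/p-1/2}\|w\|_2\le2\|w\|_2.$$
If (5) fails, then $E\,h(\tilde\sigma)=O(k^5)\|w\|_2$, which is (7). We assume that (5) holds and derive a contradiction.

**Step 1: A section of the formulation.** Take $A$ from Lemma 2 and set $V=(v_1,\ldots,v_d)A$. Then
$$(1-3\varepsilon)\|a\|_p\le Z(Va)\le(1+3\varepsilon)\|a\|_p\qquad\text{for all }a\in\mathbb R^k.\tag{8}$$
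In particular, $V$ is injective. Define
$$\mathcal C=\big\{\Omega\in\mathcal S_k\ \big|\ \operatorname{diag}(\Omega)=e,\ V\Omega V'\succeq0,\ \hat Z(V\Omega V')\ge(1-3\varepsilon)k^{1/p}\big\}.$$
By (F1), $\operatorname{sxc}(\mathcal C)\le r$.

**Step 2: Condition (a) of Lemma 1.** For $s\in\{-1,1\}^k$, let $\tilde c$ equal $Vs$ or $-Vs$ with equal probability. It has mean zero and second moment $Vss'V'$. By (8), $E\,Z(\tilde c)\ge(1-3\varepsilon)k^{1/p}$. Hence $ss'\in\mathcal C$.

**Step 3: Condition (b) of Lemma 1.** Let $\Omega\in\mathcal C$, and let $\tilde c$ attain $Z^*(0,V\Omega V')$. It lies in the range of $V$ almost surely. Thus $\tilde c=V\tilde a$ with $E\tilde a\tilde a'=\Omega$. By (8),
$$E\|\tilde a\|_p\ge\frac{1-3\varepsilon}{(1+3\varepsilon)(1+\delta)}\,k^{1/p}\ge(1-7\varepsilon)k^{1/p}.$$
Jensen's inequality gives $E\|\tilde a\|_p^p\ge(1-14\varepsilon)k$.

The weighted arithmetic-geometric mean inequality gives $|t|^p\le(1-1/k)t^2+|t|/k$. Since $E\tilde a_j^2=1$ for all $j$, it follows that
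$$(1-14\varepsilon)k\le k-1+\frac1kE\|\tilde a\|_1.$$
Let $\tilde s$ be the sign vector of $\tilde a$, with sign $+1$ at zero. Then
$$E\|\tilde a-\tilde s\|_2^2=2k-2E\|\tilde a\|_1\le28\varepsilon k^2<\frac1{16k}.$$

Lemma 1 now gives $r+1\ge2^{\kappa_0k}$, contrary to the choice of $k$. □

**Remark 1** The preprint [16] can be avoided at the cost of weaker exponents. Let $f:\{0,1\}^m\to[0,1]$ have a degree-$m$ pseudo-density $D$ with $E(Df)<-\eta<0$, where expectations are uniform. By [13, Theorem 3.8], for $\eta\le1$ and $k\ge2m$, the matrix $(f(x_S))$, indexed by $x\in\{0,1\}^k$ and $|S|=m$, has psd rank at least
$$\left(\frac{\kappa\eta k}{m^3\|D\|_\infty\log k}\right)^{m/4}\left(\frac{\eta}{\|D\|_\infty}\right)^{3/2}\sqrt{Ef}.$$
For odd $m\ge3$, [13, Theorem 5.3] supplies a degree-$m$ pseudo-density with $\|D\|_\infty\le m^{3/2}$ and $E\big(D(x)(e'x-m/2)^2\big)=0$.

Take $f=m^{-2}\big((e'x-m/2)^2-1/8\big)$ and $\eta=1/(9m^2)$. For large $m$ and $k\ge m^7$, the matrix with entries $(\sum_{i\in S}s_i)^2-1/2$ then has psd rank at least $2^m$. Using the forms $(\sum_{i\in S}a_i)^2$ in place of $a'Q_Ma$ proves Lemma 1 with the bound $2^{\kappa_0k^{1/7}}$. The exponents 3 and 5 in Theorem 2 become 21 and 35, and the bound in (4) becomes $2^{\kappa d^{1/7}}$.

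## 4 Moment Bounds for Integer Programs

### 4.1 Binary Programs

For binary sets, a direct argument shows that Proposition 1 is optimal up to an additive term. Recall that the VC dimension of $\mathcal X\subseteq\{0,1\}^n$ is the largest number of coordinates on which $\mathcal X$ projects onto a full cube.

**Theorem 3** *Let $\mathcal X\subseteq\{0,1\}^n$ be nonempty, with VC dimension $d$. Then*
$$r_H\le r_M\le r_H+2n+2\qquad\text{and}\qquad r_M\ge2^{\kappa d}\ge|\mathcal X|^{\kappa/\log(n+1)}.$$

*Proof.* For binary $z$, we have $(2y-e)'z=\|y\|_2^2-\|y-z\|_2^2$. Hence
$$Z(2y-e)=\|y\|_2^2-\operatorname{dist}(y,\mathcal X)^2.$$
A random vector $\tilde y$ has moments $(x,X)$ exactly when $2\tilde y-e$ has moments
$$\mu=2x-e,\qquad \Pi=4X-2xe'-2ex'+ee'.$$
The supremum in (1) is attained. Therefore $(\mu,\Pi,\operatorname{trace}(X))\in\mathcal M(\mathcal X)$ if and only if some $\tilde y$ with moments $(x,X)$ lies in $\mathcal X$ almost surely. This is the condition $(x,X)\in\mathcal H(\mathcal X)$. By (F1), $r_H\le r_M$, and the upper bound is (2).

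The hull maps affinely onto $\mathcal H(\{-1,1\}^d)$. So (4) gives $r_M\ge2^{\kappa d}$ for large $d$, and (6) covers the remaining values after decreasing $\kappa$. The Sauer–Shelah inequality $|\mathcal X|\le(n+1)^d$ [20] gives the last bound. □

As an example, let $\mathcal X$ consist of the cliques of a graph on $n$ vertices, including the empty clique. The VC dimension is the clique number $\omega$, so
$$2^{\kappa\omega}\le r_M\le(n+1)^\omega+2n+2.$$
Natarajan and Teo gave compact formulations for edgeless and bipartite graphs. For an arbitrary family of graphs, a quasi-polynomial formulation exists exactly when $\omega$ is polylogarithmic in $n$.

### 4.2 Bounded Integer and Mixed Integer Programs

The preceding proof uses the fact that binary points lie on a sphere. For larger ranges we use Theorem 2, together with a result from learning theory.

A set $\mathcal Y$ *$\gamma$-shatters* a set $I$ of coordinates if there are numbers $b_i$ with the following property: for each $\sigma\in\{-1,1\}^I$, some $y\in\mathcal Y$ satisfies $\sigma_i(y_i-b_i)\ge\gamma$ for all $i\in I$. A set is *$\gamma$-separated* if its points have pairwise distance at least $\gamma$ in the maximum norm. The covering bound of Alon et al. has the following form.

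**Proposition 3 (Alon, Ben-David, Cesa-Bianchi and Haussler [1])** *Let $0<\gamma\le1$ and let $\mathcal Y\subseteq[0,1]^n$ be $\gamma$-separated. If $d$ is the largest size of a set that $\mathcal Y$ $(\gamma/12)$-shatters, then $\log|\mathcal Y|\le C(d+1)\log^2(2n/\gamma)$.*

**Theorem 4** *Let the nonempty compact set $\mathcal X$ have a $\delta$-accurate formulation of size $r$, with $\delta\le\kappa/\log^3r$. Suppose that $0\le x_i\le K$ on $\mathcal X$ for all $i$ in a nonempty set $\mathcal B\subseteq[n]$. For $0<\eta\le K$, every $\eta$-separated subset of the projection of $\mathcal X$ onto $\mathcal B$ has at most*
$$\exp\big(C(K/\eta)^2\log^{12}r\big)$$
*points. In particular, if $\mathcal X\subseteq\{0,\ldots,K\}^n$ with $K\ge1$, then*
$$r_M-2n-2\le r_H\le|\mathcal X|\le\exp\big(CK^2\log^{12}r_M\big).\tag{9}$$

*Proof.* Divide the separated subset by $K$ to obtain a $\gamma$-separated set $\mathcal Y$, where $\gamma=\eta/K$. If $\gamma\le1/n$, comparing volumes gives $|\mathcal Y|\le(1+1/\gamma)^n\le\exp(\gamma^{-2})$.

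Suppose now that $\gamma>1/n$, and that $\mathcal Y$ $(\gamma/12)$-shatters a set $I$ of size $d\ge1$. Apply Theorem 2 to the vectors $e_i/K$ for $i\in I$, whose widths are at most one. By (6), $\log(rd)\le2\log r$, so the accuracy condition holds for small enough $\kappa$. Since $E\sum_i\tilde\sigma_ib_i=0$,
$$\frac{\gamma d}{12}\le E\,Z\Big(\sum_{i\in I}\tilde\sigma_ie_i/K\Big)\le C\sqrt d\,\log^5r.$$
Thus $d=O(\gamma^{-2}\log^{10}r)$. Also $\log(2n/\gamma)=O(\log r)$, and Proposition 3 gives the first claim. Taking $\eta=1$ and using (2) gives (9). □

For a mixed integer program, the theorem bounds the number of feasible assignments to the integer variables, whatever the range of the continuous ones. For pure integer programs with $K=(\log n)^{O(1)}$, it shows that if one of $r_M$, $r_H$ and $|\mathcal X|$ is quasi-polynomial, then so are the other two.

**Proposition 4** *For infinitely many $K$, there is a set $\mathcal X\subseteq\{0,\ldots,K\}^n$ with $r_M\le K^2+2$ and $|\mathcal X|\ge r_H\ge2^{\kappa K^2}$. Hence the exponent of $K$ in (9) cannot be lowered, whatever fixed power of $\log r_M$ is allowed.*

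*Proof.* Let $n$ be a large power of 4, and let $h_1,\ldots,h_n$ be the rows of a Hadamard matrix. Take
$$\mathcal X=\{-1,1\}^n\cup\{\pm\sqrt n\,h_i\mid i\in[n]\}.$$
After a translation, this set lies in $\{0,\ldots,K\}^n$ with $K=2\sqrt n$.

Every sign vector satisfies $s=\sum_i(h_i's/n)h_i$ and $\sum_i|h_i's|/n\le\sqrt n$. So the $2n$ points $\pm\sqrt n\,h_i$ generate $\operatorname{conv}(\mathcal X)$. Since $Z$ depends only on this convex hull, (2) gives $r_M\le4n+2$. The section $\operatorname{trace}(X)=n$ of $\mathcal H(\mathcal X)$ is $\mathcal H(\{-1,1\}^n)$, so (4) applies. □

### 4.3 An Exponentially Smaller Formulation

In Proposition 4, discarding the points that are not vertices already gives a small hull. We now show that Theorem 1 can improve exponentially on Proposition 1 even when no point can be discarded.

For $n\ge2$, put $R=n-1/2$, $G=8n$ and $L=GR$. Define the following subsets of $\mathbb Z^{n+1}$:
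$$\mathcal P=\{(0,1)\}\cup\{(\pm Le_i,\,1-G)\mid i\in[n]\},\qquad \mathcal X_n=\mathcal P\cup\big(\{-1,1\}^n\times\{0\}\big).$$

**Theorem 5** *Every point of $\mathcal X_n$ is a vertex of its convex hull. For this set, $r_M\le2n^2+2n+6$, whereas $r_H\ge2^{\kappa n}$ for all sufficiently large $n$.*

*Proof.*
**Step 1: The vertices and the hull.** Write points as $(z,y)$. The functions $y$ and $\pm z_i$ expose the points of $\mathcal P$. For a sign vector $s$, the function $s'z+Ry$ equals $n$ at $(s,0)$ and is at most $R$ at every other point. So all points are vertices. The section $X_{n+1,n+1}=0$ of $\mathcal H(\mathcal X_n)$ is a copy of $\mathcal H(\{-1,1\}^n)$, and (4) bounds $r_H$.

**Step 2: A replacement for the hull.** Consider the standard linear relaxation for the cube (see Padberg [17]):
$$\mathcal L=\{(x,X)\mid X_{ii}=1,\ \ 1+\alpha x_i+\beta x_j+\alpha\beta X_{ij}\ge0\ \text{ for } i<j,\ \alpha,\beta\in\{-1,1\}\}.$$
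All coordinates of its points lie in $[-1,1]$. Pad these points with zeros in the last coordinate, row and column. Let $\mathcal K$ be the convex hull of the padded set and $\mathcal H(\mathcal P)$.

Then $\mathcal H(\mathcal X_n)\subseteq\mathcal K^+$. Homogenizing the inequalities of $\mathcal L$ and adding $2n+2$ nonnegative weights gives $\operatorname{sxc}(\mathcal K)\le2n^2+2$.

**Step 3: Exactness for convex objectives.** Write a convex quadratic without constant term as
$$q(z,y)=g'z+by+\|Uz+yu\|_2^2,$$
and put $Q=U'U$ and $t=\max_{\mathcal P}q$. By Theorem 1, it suffices to show that $Q\cdot X+g'x\le\max_{\mathcal X_n}q$ on $\mathcal L$.

Evaluating at $(0,1)$ gives $b\le t$. Now evaluate at the two points $(\pm Le_i,1-G)$. Taking first the point whose sign agrees with $g_i$, and then the average of the two values, we obtain
$$L|g_i|\le t+(G-1)b\le Gt,\qquad L^2Q_{ii}\le t+(G-1)b\le Gt.$$
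Thus $t\ge0$, $|g_i|\le t/R$ and $|Q_{ij}|\le\rho$, where $\rho=t/(GR^2)$. There are two cases.

Suppose that $|g_i|<2n\rho$ for some $i$. Since $n^2+2n\le GR/2$, every $(x,X)\in\mathcal L$ satisfies
$$Q\cdot X+g'x\le(n^2+2n)\rho+\frac{(n-1)t}{R}\le\frac t{2R}+\frac{(n-1)t}R=t.$$

Suppose instead that $|g_i|\ge2n\rho$ for all $i$, and let $s$ be the sign vector of $g$. The inequalities of $\mathcal L$ give
$$|X_{ij}-s_is_j|\le(1-s_ix_i)+(1-s_jx_j)\qquad(i\ne j).$$
Therefore
$$Q\cdot(X-ss')\le2n\rho\sum_i(1-s_ix_i)\le g'(s-x),$$
which says that $Q\cdot X+g'x\le q(s,0)$.

Theorem 1, in dimension $n+1$, now gives the bound on $r_M$. □

## 5 Centrally Symmetric Linear Programs

Theorem 2 does not require integrality or bounded coefficients. As an application, consider a bounded feasible region
$$\mathcal X=\{x\in\mathbb R^n\mid |a_j'x|\le1,\ j\in[N]\}.\tag{10}$$
Figiel, Lindenstrauss and Milman [5] proved that its number $m$ of vertices satisfies $\log m\cdot\log(2N)\ge\kappa n$. This rules out vertex enumeration when $N$ is polynomial in $n$. The next result rules out all small semidefinite formulations in that case.

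**Theorem 6** *If the bounded set (10) has a $\delta$-accurate formulation of size $r$ with $\delta\le\kappa/\log^3r$, then*
$$n\le C\log(2N)\,\log^{10}r.$$

*Proof.* By John's theorem [9], after a linear change of coordinates we may assume that $\|a_j\|_2\le1$ for all $j$, and that
$$\sum_{i\in J}\lambda_ia_ia_i'=I,\qquad\sum_{i\in J}\lambda_i=n,$$
with $\lambda_i>0$ and $|J|\le n(n+1)/2$. The change of coordinates preserves the size and accuracy of a formulation.

Put $v_i=\sqrt{\lambda_i}\,a_i$ and $\tilde y=\sum_{i\in J}\tilde\sigma_iv_i$. The widths satisfy $w_i\le2\sqrt{\lambda_i}$, so $\|w\|_2\le2\sqrt n$.

Expanding gives $E\|\tilde y\|_2^2=n$ and $E\|\tilde y\|_2^4\le3n^2$. By Hölder's inequality, $(E\|\tilde y\|_2)^2\ge n/3$. Each $a_j'\tilde y$ is a weighted sum of independent signs with variance at most one. Hence $E\max_j|a_j'\tilde y|\le\sqrt{2\ln(2N)}$.

For $y\ne0$, the point $y/\max_j|a_j'y|$ lies in $\mathcal X$, so $\|y\|_2^2\le Z(y)\max_j|a_j'y|$. The Cauchy–Schwarz inequality yields
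$$n/3\le(E\|\tilde y\|_2)^2\le E\,Z(\tilde y)\,\sqrt{2\ln(2N)}.$$
By (6), $|J|\le r^2$. For small enough $\kappa$, Theorem 2 therefore gives $E\,Z(\tilde y)\le C\sqrt n\log^5r$. Combining the last two inequalities proves the claim. □

Symmetry is needed here, since a simplex has $n+1$ facets and $r_M\le3n+3$.

## 6 Conclusions

The reduced semidefinite program of Natarajan and Teo has optimal size for binary feasible regions, up to an additive term of $2n+2$. For integer variables with a polylogarithmic range, neither it nor any other lift of the bound improves more than quasi-polynomially on listing the feasible points. For larger ranges, a relaxation that is exact only for convex quadratics can be exponentially smaller than the hull.

Several questions remain open. We do not know whether $r_M\ge|\mathcal X|^\kappa$ for all binary sets, which would make the classification polynomial. We do not know whether the exponent of $K$ in (9) remains optimal when only vertices are counted. It would also be useful to determine whether Theorem 2 has an analogue for a fixed relative error, or for partial covariance information.
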